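\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newcommand{\mc}{\mathcal}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Chattering of Arbitrary Order in the Multi-Commodity Dynamic Traffic Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The multi-commodity Dynamic Traffic Assignment problem on the Cell Transmission Model has a tight convex relaxation. We show that the controls attaining its value can nevertheless be highly irregular. For every $r\ge1$, we construct two instances, with constant inflows and total travel time as cost, in which every optimal control switches a turning ratio between $0$ and $1$ at times that accumulate $r$-fold. The first is a single-commodity tree with $6r+2$ cells and linear demand functions. Its behavior persists under small $C^2$ perturbations of the demand, supply, and cost functions within the model. The second has $r$ commodities with piecewise linear demand functions on a fixed network of seven cells. In both instances no piecewise continuous control is optimal, and coming within $\epsilon$ of the optimal cost requires a routing policy of total variation $\Omega(\log^r(1/\epsilon))$.
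\end{abstract}

\section{Introduction}
In the Dynamic Traffic Assignment (DTA) problem \cite{MN}, traffic is routed over time so as to minimize a network-wide cost. On the Cell Transmission Model \cite{Dag} the problem is not convex, but relaxing the junction rules gives a linear program \cite{Zil}. In \cite{CLS}, speed limits, ramp metering, and routing are shown to make this relaxation tight for concave demand and supply functions.

Sipione, Como, and Nilsson \cite{SCN} extend the result to several commodities. They take the controls to be piecewise continuous \cite[Definition 1]{SCN} and state that an optimal one exists \cite[Proposition 1]{SCN}. They also use the maximum principle to derive simple rules at a diverge junction. Such regularity is plausible, since related classes of continuous linear programs have optimal solutions with finitely many breakpoints \cite{Pul,SW}. However, the existence argument in \cite{SCN} rests on Filippov's theorem, which provides only a measurable control.

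In general optimal control, Fuller \cite{Ful} found a problem whose switching times accumulate. This phenomenon, called chattering, can persist under perturbations \cite{Kup,ZB}. Accumulation points may accumulate in turn, and the number of such layers is called the Fuller order. Every measurable control is time-optimal for some specially designed smooth system \cite{Sus}. For generic single-input control-affine systems in dimension $n$, the order is at most $(n-1)^2$ \cite{BS}; see \cite{BCS} for a multi-input counterpart. We know of no published example of chattering in the DTA problem, nor of one in which an order greater than one persists under perturbation of all the data of a model.

In this paper, we show that the existence statement of \cite{SCN} fails for piecewise continuous controls, and that it cannot be repaired by allowing chattering up to any fixed order. Theorem~\ref{th:tree} gives order at least $r$ on a tree with $6r+2$ cells, for an open set of smooth data, so genericity assumptions do not help. Theorem~\ref{th:seven} gives order at least $r$ with $r$ commodities on seven cells, so small networks do not help either. The latter uses saturated linear demands as in \cite[Example 1]{SCN}, and we do not claim that it is robust. In both cases we also bound from below the variation of nearly optimal controls, whose use against chattering is studied in \cite{CGPT}. The equality of optimal values in \cite{SCN} is not contradicted.

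Two ingredients are classical: the scaling of Fuller's problem \cite{Ful,ZB}, and the monotonicity of the state--costate pairing in convex problems \cite{Roc73}. We add a cascade. One traffic stream chatters and intermittently leaves a second one slightly short of flow. The second recovers from each shortage by chattering on a much finer time scale, which disturbs a third, and so on.

Section~\ref{sec:model} recalls the model and derives optimality conditions. Section~\ref{sec:cascade} analyzes the cascade, and Section~\ref{sec:ex} realizes it in the two networks.

\textbf{Notation.} We write $a_+=\max\{a,0\}$ and $a_-=(-a)_+$. The first derived set of $P\subseteq\mathbb R$ is the set of its accumulation points, and the $r$-th is obtained by iteration. Relations between measurable functions hold almost everywhere. The letters $c,C$ denote positive constants that may change from line to line.

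\section{The Multi-Commodity DTA Problem}\label{sec:model}
\subsection{Controlled Flow Network Model}
We need the model of \cite{SCN} only with unit weights and with every cell open to every commodity. Cells are the edges of a directed multigraph. On-ramps start, and off-ramps end, at a node $w$ representing the outside. The successors of a cell are the cells leaving its head node, except that the only successor of an off-ramp is $w$.

Let $x_i^{(k)}$ be the volume of commodity $k$ in cell $i$, and $f_{ij}^{(k)}$ its flow to a successor $j$. Then
\begin{equation}\label{eq:mass}
\dot x_i^{(k)}=\lambda_i^{(k)}+\sum_j f_{ji}^{(k)}-z_i^{(k)},\quad z_i^{(k)}=\sum_j f_{ij}^{(k)},
\end{equation}
where the inflows $\lambda_i^{(k)}\ge0$ are bounded, measurable, and zero except on on-ramps. Each cell has demand functions $d_i^{(k)}$, evaluated at $x_i^{(k)}$. Each cell other than an on-ramp has a supply function $s_i$, evaluated at $\sum_kx_i^{(k)}$. The cost is $J=\int_0^T\varphi(x,z)\,dt$. The \emph{total travel time} corresponds to $\varphi=\sum_{i,k}x_i^{(k)}$.

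\begin{assumption}\label{ass}
Demands are concave, non-decreasing, zero at $0$, and positive on $(0,\infty)$. Supplies are concave, non-increasing, and $C^1$. The function $\varphi$ is convex and $C^1$. All volumes and supplies are positive at time $0$.
\end{assumption}

Since trajectories are bounded, we regard these functions as real-valued and Lipschitz on the whole space. Volumes stay positive, because outflows are at most proportional to them.

A \emph{control} consists of measurable functions $\alpha_i^{(k)}\in[0,1]$ and turning ratios $R_{ij}^{(k)}\ge0$ with $\sum_jR_{ij}^{(k)}=1$. It generates the flows
\begin{equation}\label{eq:fifo}
f_{ij}^{(k)}=\gamma_iR_{ij}^{(k)}\alpha_i^{(k)}d_i^{(k)}.
\end{equation}
Here $\gamma_i$ is the largest number in $[0,1]$ such that $\gamma_i\sum_{l,k}R_{lj}^{(k)}\alpha_l^{(k)}d_l^{(k)}\le s_j$ for every cell $j$ with some $R_{ij}^{(k)}>0$.

\begin{problem}[Multi-commodity DTA]\label{p:dta}
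Minimize $J$ over all controls, subject to \eqref{eq:mass} and \eqref{eq:fifo}.
\end{problem}
\begin{problem}[Relaxation]\label{p:rel}
Minimize $J$ over measurable flows $f\ge0$, subject to \eqref{eq:mass} and
\begin{equation}\label{eq:ds}
z_i^{(k)}\le d_i^{(k)},\qquad \sum_{j,k}f_{ji}^{(k)}\le s_i.
\end{equation}
\end{problem}

Every control generates flows that are feasible for Problem~\ref{p:rel}. Conversely, feasible flows satisfy \eqref{eq:fifo} with $\gamma=1$, $\alpha=z/d$, and $R=f/z$, where $R$ is arbitrary if $z=0$. These are \cite[Propositions 2 and 3]{SCN}, and they hold pointwise in time. The two problems thus have the same value $J^*$.

\subsection{Optimality Conditions}
We need a maximum principle that also covers kinks in the demands. In the next statement, we omit the commodity index and set $p_w=\nu_w=0$, with $\nu_i=0$ on on-ramps.

\begin{lemma}\label{lem:pmp}
Problem~\ref{p:rel} has an optimal solution. For every optimal solution there are Lipschitz costates $p_i$ with $p_i(T)=0$, supergradients $\beta_i$ of $d_i$ at $x_i$, and bounded multipliers $\eta_i,\nu_i\ge0$, with $\nu_i$ common to all commodities, such that
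\begin{align}
-\dot p_i&=\partial_{x_i}\varphi-\beta_i\eta_i-s_i'\nu_i,\label{eq:adj}\\
\eta_i&=(p_i-\pi_i-\partial_{z_i}\varphi)_+,\quad \pi_i=\min_j\,(p_j+\nu_j).\label{eq:eta}
\end{align}
The minimum is over the successors of $i$, and only minimizers receive flow from $i$. The multipliers $\eta_i$ and $\nu_i$ vanish when the demand and the supply constraint, respectively, is slack. Every feasible $(\tilde x,\tilde f)$ has a cost $\tilde J$ with
\begin{multline}\label{eq:gap}
\tilde J-J^*\ge\int_0^T\sum_{i,k}\Big[\eta_i\big(d_i(\tilde x_i)-\tilde z_i\big)\\
+\sum_j(p_j+\nu_j-\pi_i)\tilde f_{ij}\Big]dt.
\end{multline}
\end{lemma}
\begin{proof}
The feasible flows form a nonempty, bounded, closed, convex subset of $L^2$, on which $J$ is convex and continuous. Hence the minimum is attained.

Write \eqref{eq:ds} as $Df\le h(x)$. For any $f\in L^2$, let $x$ solve \eqref{eq:mass}, and let $v(t)$ be the sum of the entries of $f_-$ and $(Df-h(x))_+$. Let $\hat x$ solve \eqref{eq:mass} with $\hat f(t)$ equal to the projection of $f(t)$ on $\{g\ge0:Dg\le h(\hat x(t))_+\}$. This equation is well posed, because the projection is continuous and piecewise affine in the point and the right-hand side.

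A negative volume would have no outflow, and a cell with negative supply would have no inflow. So neither occurs, and $\hat f$ is feasible. By Hoffman's bound \cite{Hof}, the distance to a nonempty polyhedron with a fixed matrix is at most a constant times the violation of its inequalities. Hence $|f-\hat f|\le C(v+|x-\hat x|)$, and Gronwall's lemma gives $\|f-\hat f\|_{L^1}\le C\int v$.

Therefore, for large $C$, every optimal $f$ minimizes $J+C\int v$ over all of $L^2$. The integrand is convex and Lipschitz in $(x,f)$, so the subgradients of the integral are the measurable selections of those of the integrand \cite{Roc74}. Requiring that $0$ be a subgradient gives bounded complementary multipliers, equation \eqref{eq:adj}, and
\[
p_j+\nu_j+\eta_i-p_i+\partial_{z_i}\varphi\ge0,
\]
with equality if $f_{ij}>0$. This yields \eqref{eq:eta} if $z_i>0$. It also does if $z_i=0$, since then $z_i<d_i$ and $\eta_i=0$.

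The left-hand side above is the multiplier of $f_{ij}\ge0$, and it is at least $p_j+\nu_j-\pi_i$. Since $f$ minimizes the convex Lagrangian with these multipliers, \eqref{eq:gap} follows.
\end{proof}

A turning ratio \emph{jumps} at time $t$ if, near $t$, it equals $0$ on one side of $t$ and $1$ on the other.

\begin{definition}\label{def:chat}
An instance is \emph{$r$-chattering} if, for one of its turning ratios $\varrho=R_{ij}^{(k)}$ and some $c>0$:
\begin{enumerate}
\item[(i)] a measurable control attains $J^*$, and piecewise constant controls approach $J^*$;
\item[(ii)] for every optimal control, the $r$-th derived set of the set of jumps of $\varrho$ is nonempty;
\item[(iii)] for all small $\epsilon>0$ and every control of cost at most $J^*+\epsilon$, the total variation of $\varrho$ is at least $c\log^r(1/\epsilon)$.
\end{enumerate}
\end{definition}

By (i) and (ii), an $r$-chattering instance with $r\ge1$ has no minimizer within the class of piecewise continuous controls.

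\section{Cascades of Chattering Arcs}\label{sec:cascade}
We first show that a dissipation inequality forces convergence in finite time.

\begin{lemma}\label{lem:finite}
For every $M\ge1$ there is $C$ with the following property. Let $g:[a,b]\to\mathbb R^n$ have a Lipschitz derivative, with $|g|,|\dot g|,|\ddot g|\le M$. Let $V$ be Lipschitz, with
\[
|V|\le M|g|(|g|+|\dot g|),\qquad \dot V\le-|g|/M .
\]
If $|V|\le h^3$ on $[a,b]$, then $g=0$ on $(a+Ch,b-Ch)$.
\end{lemma}
\begin{proof}
Suppose $V(t)>0$, and let $A=\max\{|g(t)|^{1/2},|\dot g(t)|\}\le M$. Then $V(t)\le2M^2A^3$. By Taylor's formula and the equivalence of norms on affine functions, for $l\le A$ with $t+l\le b$,
\begin{align*}
\int_t^{t+l}|g|&\ge c\big(|g(t)|l+|\dot g(t)|l^2\big)-Ml^3\\
&\ge cAl^2-Ml^3 .
\end{align*}
The right-hand side is at least $l^3$ when $l=c'V(t)^{1/3}$, for a small $c'$ depending only on $M$. For this $l$ we get $V(t+l)\le(1-c'^3/M)V(t)$.

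Iterate from $t=a$ as long as $V>0$. The steps decrease geometrically, so $V\le0$ on $[a+Ch,b]$. Reversing time and the sign of $V$ gives $V\ge0$ on $[a,b-Ch]$. In between, $V=0$ and hence $g=0$.
\end{proof}

A cascade consists of \emph{levels} $j=1,\dots,r$. Level $j$ has scalar functions $y_j,\psi_j$ with Lipschitz derivatives, and a Lipschitz function $W_j$. In the examples, $y_j$ is the excess load at a bottleneck and $\psi_j$ is the difference between the marginal costs of two routes. Put
\[
\rho_j=|y_j|+|\dot y_j|+|\psi_j|+|\dot\psi_j|.
\]
Level $j$ is \emph{at rest} when $\rho_j=0$. An interval is \emph{$j$-free} if $\psi_1,\dots,\psi_{j-1}$ are positive in its interior.

\begin{definition}\label{def:casc}
Let $M\ge1$, $H=4M^2+2$, and $\delta_1,\dots,\delta_r\in(0,1)$. The levels form an \emph{$(M,\delta)$-cascade} if the following hold on $[0,H]$.
\begin{enumerate}
\item[(C1)] The functions $y_j,\psi_j$ and their first two derivatives are bounded by $M$, and
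\[
|W_j-(\psi_j\dot y_j-\dot\psi_jy_j)|\le M|y_j\psi_j|.
\]
\item[(C2)] $\dot W_j\le M\delta_j|\psi_j|$.
\item[(C3)] On a $j$-free interval $[a,b]$, at least one of $W_j$ and $\sum_{i\ge j}W_i$ is non-increasing. If moreover $|W_i|\le h^3$ there for all $i\ge j$, then levels $j,\dots,r$ are at rest on $(a+Mh,b-Mh)$.
\item[(C4)] Where $j<r$ and $\rho_j+\rho_{j+1}\le1/M$, we have $y_j(\ddot\psi_j-\ddot\psi_{j+1})\ge0$. Where in addition $\psi_j<\min\{0,\psi_{j+1}\}$, we have
\[
\ddot y_{j+1}\le-\delta_{j+1}/M+M\rho_{j+1}.
\]
\item[(C5)] $|y_1(0)|\ge1/2$, and $|W_j(0)|\le\delta_j$ for $j\ge2$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:casc}
For all $r$ and $M$ there are $\frac1{8r}=\delta_1\ge\dots\ge\delta_r>0$ and $c_*\in(0,1)$ such that, in every $(M,\delta)$-cascade:
\begin{enumerate}
\item[(i)] the set of isolated zeros at which $\psi_r$ changes sign has a nonempty $r$-th derived set;
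\item[(ii)] for every integer $N\ge1$ there are $N^r$ disjoint open intervals, each split by a zero of $\psi_r$ into a part where $\psi_r>0$ and a part where $\psi_r<0$, with $\int|\psi_r|\ge c_*^N$ on each part.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\ell_0=1/(8M^6)$ and $q=\exp(-160\pi M^5)$. Steps 1--3 will produce constants $\Delta,c_1\in(0,1)$ that depend only on $M$. Given these, define
\begin{gather*}
K_1=\max\{M^2/q^3,\,3M^4/\ell_0^3\},\\
\delta_{j+1}=\min\Big\{\delta_j,\frac{\Delta}{rK_j}\Big\},\qquad K_{j+1}=\frac{K_j}{(c_1\delta_{j+1})^3}.
\end{gather*}
Then $K_j\ge K_1$ and $K_j\sum_{i>j}\delta_i\le\Delta$.

We call $\tau$ a \emph{$j$-junction of radius $\ell\in(0,\ell_0]$} if:
\begin{itemize}
\item $I=[\tau-\ell,\tau+\ell]\subseteq[0,H]$ is $j$-free;
\item levels $j,\dots,r$ are all at rest on one half of $I$, but not on any neighborhood of $\tau$;
\item the following bound holds for $s=\ell$:
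\end{itemize}
\begin{equation}\label{eq:small}
|W_i|\le\delta_iK_js^3\ \text{ on }[\tau-s,\tau+s],\quad i>j.
\end{equation}
Fix a $j$-junction. Conditions (C1)--(C4) are invariant under shifts of time, and under reversing time together with the signs of the $W_i$. So we may take $\tau=0$, with rest on $[0,\ell]$. On $I$, for $i\ge j$, we have $|y_i|,|\psi_i|\le Mt^2/2$ and $|\dot y_i|,|\dot\psi_i|\le M|t|$. Thus $\rho_i\le3M|t|$, and (C4) applies on $I$.

\emph{Step 1: level $j$ spirals.} Assume \eqref{eq:small} for some $s\le\ell$, and let $t\in[-s,-qs]$. The monotone function in (C3) vanishes on $[0,\ell]$ and differs from $W_j$ by at most $\Delta s^3$ on $[-s,s]$. Hence
\[
|W_i|\le W_j(t)+2\Delta s^3\ \text{ on }[t,|t|],\quad i\ge j .
\]
The right-hand side must exceed $(|t|/2M)^3$, since otherwise (C3) would put levels $j,\dots,r$ at rest around $0$. Take $\Delta\le q^3/(32M^3)$. Then $W_j(t)\ge|t|^3/(16M^3)$. By (C1) and $|t|\le\ell_0$,
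\begin{equation}\label{eq:wedge}
\psi_j\dot y_j-\dot\psi_jy_j\ge|t|^3/(32M^3).
\end{equation}
Write $(\psi_j,y_j)=A(\cos\vartheta,\sin\vartheta)$ with $A>0$. The left-hand side of \eqref{eq:wedge} equals $A^2\dot\vartheta$ and is at most $2M|t|A$. Therefore
\[
\frac{t^2}{64M^4}\le A\le Mt^2,\qquad \frac1{32M^5|t|}\le\dot\vartheta\le\frac{128M^5}{|t|}.
\]
By the choice of $q$, the angle $\vartheta$ increases by at least $5\pi$ on $[-s,-qs]$. This interval thus contains times $t_0<t_1<t_*<t_2<t_3$ at which $\vartheta$ equals $-\frac\pi2,\frac\pi2,\pi,\frac{3\pi}2,\frac{5\pi}2$, up to a common multiple of $2\pi$.

We have $\psi_j>0$ on the arcs $(t_0,t_1)$ and $(t_2,t_3)$, and $\psi_j<0$ on the arc $(t_1,t_2)$. Also, $y_j>0$ on $(t_1,t_*)$ and $y_j<0$ on $(t_*,t_2]$. The bounds above give $c_0\in(0,1)$, depending only on $M$, such that:
\begin{itemize}
\item the five times are at least $c_0s$ apart;
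\item $\int|\psi_j|\ge c_0s^3$ on each of the three arcs;
\item $\dot\psi_j(t_2)\ge c_0s$, by \eqref{eq:wedge}.
\end{itemize}

\emph{Step 2: the bound passes to the next scale.} Let $j<r$, and take also $\Delta\le(c_0/5M)^3$. The two positive arcs are $(j+1)$-free. By (C3) with $h=\Delta^{1/3}s$, all levels $i>j$ are at rest on the middle half of each.

In particular, for $i>j$, the function $W_i$ vanishes at some $a\in[-s,-qs]$, as well as on $[0,\ell]$. On $[a,0]$, (C2) gives $\dot W_i\le M^2\delta_is^2$. Integrating from either end,
\[
|W_i|\le M^2\delta_is^3\le\delta_iK_j(qs)^3\ \text{ on }[a,\ell].
\]
So \eqref{eq:small} holds at scale $qs$. By induction, Step 1 applies at every scale $s=q^k\ell$, $k\ge0$. This is also true for $j=r$, where \eqref{eq:small} is void.

\emph{Step 3: every small scale contains a new junction.} Let $j<r$ and $s=q^k\ell\le\delta_r/(6M^3)$. Put $c_1=c_0^2/(20M^2)$ and $\ell'=c_1\delta_{j+1}s$. We claim that at least one of the intervals $[t_1-\ell',t_1]$ and $[t_2,t_2+\ell']$ contains no time at which level $j+1$ is at rest.

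Suppose the contrary. Then at both $t_1$ and $t_2$,
\begin{equation}\label{eq:ends}
|\dot y_{j+1}|,\ |\dot\psi_{j+1}|\le M\ell',\qquad|\psi_{j+1}|\le M\ell'^2 .
\end{equation}
By (C4), $g=\psi_j-\psi_{j+1}$ is convex on $[t_1,t_*]$ and concave on $[t_*,t_2]$. Moreover, $g(t_1),g(t_2)\le M\ell'^2$ and $\dot g(t_2)\ge c_0s/2$. Bound $g$ by its tangent at $t_2$ on the concave part, and then by its chord on the convex part. This gives
\[
g(t)\le M\ell'^2-\tfrac12c_0^2s\min\{t-t_1,\,t_2-t\}
\]
on $[t_1,t_2]$. Hence $g<0$ on $[t_1+\ell',t_2-\ell']$, an interval of length at least $c_0s$. There, (C4) and $\rho_{j+1}\le3Ms$ give $\ddot y_{j+1}\le-\delta_{j+1}/(2M)$. Consequently,
\[
\dot y_{j+1}(t_2)-\dot y_{j+1}(t_1)\le2M\ell'-\frac{c_0\delta_{j+1}s}{2M}<-2M\ell',
\]
which contradicts \eqref{eq:ends}.

Say that level $j+1$ is never at rest on $[t_2,t_2+\ell']$. Take the maximal interval containing the middle half of $(t_2,t_3)$ on which all levels $i>j$ are at rest, and let $\tau'$ be its left endpoint. Then $[\tau'-\ell',\tau'+\ell']\subset(t_2,t_3)$, and these levels are at rest on its right half. Since $K_js^3=K_{j+1}\ell'^3$, the time $\tau'$ is a $(j+1)$-junction of radius $\ell'$. In the other case, use $(t_0,t_1)$ and the right endpoint.

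\emph{Step 4: conclusion.} We return to the original time variable. The interval $[0,H]$ is $1$-free, and $|W_i|\le(2M)^3$ on it. So all levels are at rest on $(2M^2,2M^2+2)$. Let $\tau$ be the left endpoint of the maximal interval of common rest containing it.

By (C1) and (C5), $M^{-1/2}\le\tau\le2M^2$. Integrating (C2) from $0$ and from $\tau$ gives $|W_i|\le3M^4\delta_i$ on $[0,\tau]$ for $i\ge2$. Thus $\tau$ is a $1$-junction of radius $\ell_0$.

Every $r$-junction is an accumulation point of isolated sign changes of $\psi_r$. For $j<r$, every $j$-junction is an accumulation point of $(j+1)$-junctions. This proves (i).

For (ii), fix $k_0$ with $q^{k_0}\le\delta_r/(6M^3)$. Starting from $\tau$, use at each junction the $N$ scales with $k_0\le k<k_0+N$. Their windows $[-s,-qs]$ do not overlap, and the interval of each new junction lies within its window. At level $r$ we obtain $N^r$ non-overlapping windows, all with $s\ge\ell_0(c_1\delta_rq^{k_0+N})^r$. Their intervals $(t_0,t_2)$ have the required properties for a suitable $c_*$.
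\end{proof}

We now return to traffic. Call a cell \emph{ample} if its supply strictly exceeds the total demand of its predecessors in every reachable state. Ample cells have $\nu_i=0$.

\begin{proposition}\label{prop:transfer}
Suppose that every cell is an on-ramp, is ample, or has a single predecessor and a supply bounded away from zero. Fix a commodity and a cell $o$ with exactly two successors $a,b$, both ample. Suppose that every optimal solution, with multipliers from Lemma~\ref{lem:pmp}, yields a cascade as in Proposition~\ref{prop:casc} in which $\psi_r=p_a-p_b$, and that $\eta_o$ is bounded away from zero on $[0,H]$. Then the instance is $r$-chattering, with $\varrho=R_{oa}$.
\end{proposition}
\begin{proof}
The factor $\gamma_i$ is the minimum of $1$ and of the numbers
\[
s_j\Big/\max\Big\{s_j,\sum_kR_{ij}^{(k)}\alpha_i^{(k)}d_i^{(k)}\Big\}
\]
over the successor cells $j$ that are not ample. Hence the flows \eqref{eq:fifo} are Lipschitz in $(x,\alpha,R)$. Every control thus has a unique trajectory, and $J$ is continuous in the $L^1$ norm of the control. Lemma~\ref{lem:pmp} and the density of piecewise constant controls give part (i) of Definition~\ref{def:chat}.

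Along an optimal solution, $z_o=d_o>0$ on $[0,H]$. There, $\varrho=0$ where $\psi_r>0$ and $\varrho=1$ where $\psi_r<0$. Part (ii) follows from Proposition~\ref{prop:casc}(i).

Now fix one optimal solution with its multipliers, and consider any control, with turning ratio $\tilde\varrho$. The integrand in \eqref{eq:gap} is at least
\[
\eta_o\big(d_o(\tilde x_o)-\tilde z_o\big)+\big[(\psi_r)_+\tilde\varrho+(\psi_r)_-(1-\tilde\varrho)\big]\tilde z_o .
\]
Also, $\tilde x_o\ge x_o(0)e^{-Ct}$. So on $[0,H]$ this expression is at least $c|\psi_r|$ wherever $\psi_r>0$ and $\tilde\varrho\ge\frac14$, and wherever $\psi_r<0$ and $\tilde\varrho\le\frac34$.

If $\tilde J-J^*\le\epsilon<c\,c_*^N$, then $\tilde\varrho$ takes values below $\frac14$ and above $\frac34$ in each interval of Proposition~\ref{prop:casc}(ii). Its variation is then at least $N^r/2$. Taking the largest such $N$ proves (iii).
\end{proof}

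\section{Examples}\label{sec:ex}
In both examples, parameters are chosen in the following order. The proof provides a constant $M$ that depends only on $r$ and is valid for all $\delta_j\in(0,\frac1{8r}]$. This fixes $H$, and Proposition~\ref{prop:casc} fixes $\delta$. We then take $T$ large. Every supply that is not specified is a constant larger than four times the total volume initially present or entering during $[0,T]$, so its cell is ample.

\subsection{A Robust Example on a Tree}
There is one commodity. For $j=1,\dots,r$, an on-ramp $o_j$ diverges into cells $a_j$ and $b_j$. Cell $a_j$ feeds a cell $m_j$, and $b_j$ feeds $m_{j+1}$. For $j\le r$, cell $m_j$ diverges into a fast off-ramp $F_j$ and a slow off-ramp $S_j$. Cell $m_{r+1}$ feeds a single off-ramp $S_{r+1}$. There are $6r+2$ cells, and they form a tree when the ramps are drawn as pendant edges.

Let $\theta_j=4^{-j}$ for $j\le r$, and $\theta_{r+1}=0$. The data are as follows.
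\begin{itemize}
\item The demands are $d_i(\xi)=v_i\xi$, with $v_{F_j}=1/(1-\theta_j)$, $v_{S_j}=1/(1+\theta_j)$, and $v_i=1$ otherwise.
\item The inflow of $o_j$ is $j+1$.
\item The supply of $F_j$ is a constant $\kappa_j$, with $\kappa_1=1+\delta_1$ and $\kappa_j=j+1+\delta_j$ for $j\ge2$.
\item Initially, $x_{o_j}=j+1$ and $x_{m_1}=3$. For $2\le j\le r$, $x_{m_j}=\kappa_j$ and $x_{a_j}=x_{b_{j-1}}=\kappa_j/2$. All other volumes are $1$.
\item The cost is the total travel time.
\end{itemize}
These data satisfy Assumptions 1 and 2 of \cite{SCN}.

An \emph{$\varepsilon$-perturbation} is an instance with the same network and horizon that satisfies Assumption~\ref{ass} and has the following properties. Its demand, supply, and cost functions are $C^2$, and are within $\varepsilon$ of the above in the $C^2$ norm on a fixed box containing all reachable volumes and outflows. Its inflows and initial volumes are uniformly within $\varepsilon$ of the above. For instance, its supplies may be strictly decreasing and its cost strictly convex.

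\begin{theorem}\label{th:tree}
For every $r\ge1$ there are $\delta$, $T$, and $\varepsilon>0$ such that this instance and all its $\varepsilon$-perturbations are $r$-chattering.
\end{theorem}
\begin{proof}
Fix an optimal solution of a perturbation, with its multipliers. Constants in $O(\varepsilon)$ may depend on $r$ and $T$, and $\varepsilon$ is chosen last.

\emph{Step 1: no traffic is held on $[0,H]$.} Only the $F_j$ can have $\nu_i>0$. In that case $F_j$ receives flow, so $\nu_{F_j}\le p_{S_j}-p_{F_j}$. By \eqref{eq:adj}, \eqref{eq:eta}, and Gronwall's lemma, $p$ and $\nu$ are bounded uniformly over the perturbations, and
\begin{equation}\label{eq:bell}
-\dot p_i=1-v_i(p_i-\pi_i)_++O(\varepsilon).
\end{equation}
On off-ramps, $p_i=(1-e^{-v_i(T-t)})/v_i+O(\varepsilon)$. For every other cell, $\pi_i$ lies between the smallest and the largest costate of its successors.

Let $X_k^\pm$ be a sum of $k$ independent exponential variables, one of mean $1\pm\frac14$ and the others of mean $1$. Put $P_k^\pm(t)=\mathbb E\min\{T-t,X_k^\pm\}$. Then $-\dot P_k^\pm=1-(P_k^\pm-P_{k-1}^\pm)_+$ for $k\ge2$.

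All paths from a given cell $i$ to the outside contain the same number $k\le4$ of cells. The right-hand side of \eqref{eq:bell} is non-decreasing in $\pi_i$, so comparison and induction on $k$ give
\[
P_k^--O(\varepsilon)\le p_i\le P_k^++O(\varepsilon).
\]
For large $T$ and small $\varepsilon$, it follows that $|p_i-k|\le\frac13$ and $\eta_i\ge\frac14$ on $[0,H]$. We may also assume that $p_{F_j}$ and $p_{S_j}$ are within $\zeta=\theta_r/32$ of $1-\theta_j$ and $1+\theta_j$ there.

From now on we work on $[0,H]$. We have $z_i=d_i(x_i)$ for all $i$. So $z_{o_j}=j+1+O(\varepsilon)$, and all volumes are bounded in terms of $r$ alone. Since $p_{F_j}<p_{S_j}$, the flow into $F_j$ is $\min\{d_{m_j},s_{F_j}\}$, which is Lipschitz in time.

\emph{Step 2: the levels.} Let
\[
y_j=d_{m_j}(x_{m_j})-s_{F_j}(x_{F_j}),\qquad\psi_j=p_{a_j}-p_{b_j}.
\]
Let $\omega_j$ be the flow from $o_j$ to $b_j$, put $\omega_0=1$, and let $\sigma_j=\pi_{m_j}-1$. By Step 1, $\dot y_j$ and $\dot\psi_j$ are Lipschitz. Differentiating twice with \eqref{eq:mass}, \eqref{eq:adj}, and \eqref{eq:eta} gives
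\begin{align}
Ly_j&:=\ddot y_j+2\dot y_j+y_j=\omega_{j-1}-\omega_j-e_j,\label{eq:L}\\
L^*\psi_j&:=\ddot\psi_j-2\dot\psi_j+\psi_j=\sigma_j-\sigma_{j+1}+O(\varepsilon),\label{eq:Ls}
\end{align}
where $e_j=\delta_j+O(\varepsilon)\in[\delta_j/2,2\delta_j]$.

We always have $|\sigma_j|\le\theta_j+\zeta$. If $y_j>0$, then $S_j$ receives flow, so $\sigma_j\ge\theta_j-\zeta$. If $y_j<0$, then $\nu_{F_j}=0$, so $\sigma_j\le-\theta_j+\zeta$. Since $\theta_{j+1}\le\theta_j/4$, equation \eqref{eq:Ls} yields
\begin{align}
y_jL^*\psi_j&\ge\theta_r|y_j|/2,\label{eq:d1}\\
y_jL^*(\psi_j-\psi_{j+1})&\ge\theta_r|y_j|/4\qquad(j<r).\label{eq:d2}
\end{align}
Define $W_j=\psi_j\dot y_j-\dot\psi_jy_j+2\psi_jy_j$. Then
\[
\dot W_j=\psi_jLy_j-y_jL^*\psi_j .
\]

\emph{Step 3: the cascade conditions.} Condition (C1) follows from Step 1, \eqref{eq:L}, and \eqref{eq:Ls}.

Where $\psi_j>0$, we have $\omega_j=j+1+O(\varepsilon)$ and $\omega_{j-1}\le j+O(\varepsilon)$, so $Ly_j\le-\frac12$. Where $\psi_j<0$, we have $\omega_j=0$, so $Ly_j=\omega_{j-1}-e_j$. With \eqref{eq:d1}, this gives $\dot W_j\le2\delta_j|\psi_j|$, which is (C2). It also gives
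\begin{equation}\label{eq:diss}
\dot W_j\le-\tfrac12\theta_r(|y_j|+|\psi_j|)\quad\text{where }\omega_{j-1}\ge\tfrac12 .
\end{equation}

On a $j$-free interval $[a,b]$ we have $\omega_{j-1}\ge1$, so $W_j$ is non-increasing. Suppose that $|W_i|\le h^3$ there for $i\ge j$. Lemma~\ref{lem:finite} puts level $j$ at rest on $(a+Ch,b-Ch)$. On this interval, \eqref{eq:L} gives $\omega_j=\omega_{j-1}-e_j$. As $\sum_ie_i\le\frac14$, we can apply \eqref{eq:diss} and Lemma~\ref{lem:finite} to levels $j+1,\dots,r$ in turn. This proves (C3).

The first part of (C4) follows from \eqref{eq:d2}, because $|\ddot\psi_i-L^*\psi_i|\le2\rho_i$. For the second, $\psi_j<0$ implies $\omega_j=0$ and hence $Ly_{j+1}\le-\delta_{j+1}/2$.

Finally, $y_1(0)>1$, while $y_j(0)$ and $\dot y_j(0)$ are $O(\varepsilon)$ for $j\ge2$. This is (C5). All the requirements on $M$ depend only on $r$. Proposition~\ref{prop:transfer}, applied to $o_r$, completes the proof.
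\end{proof}

\subsection{A Multi-Commodity Example with Seven Cells}
In the tree, each level has its own bottleneck. We now let each level be a commodity, and couple all the commodities through one supply constraint.

\begin{figure}
\centering
\begin{tikzpicture}[thick]
\node[draw,circle] (a) at (0,0.6) {};
\node[draw,circle] (b) at (0,-0.6) {};
\node[draw,circle] (c) at (2,0) {};
\draw[->] (-1.4,0.6) --node[above]{$1$} (a);
\draw[->] (-1.4,-0.6) --node[below]{$2$} (b);
\draw[->] (a) --node[above,pos=0.7]{$3$} (c);
\draw[->] (b) --node[below,pos=0.7]{$4$} (c);
\draw[->] (a) --node[above]{$5$} (1.4,1.2);
\draw[->] (b) --node[below]{$6$} (1.4,-1.2);
\draw[->] (c) --node[above]{$7$} (3.4,0);
\end{tikzpicture}
\caption{The network of Theorem~\ref{th:seven}.}
\label{fig:seven}
\end{figure}

In Figure~\ref{fig:seven}, on-ramp $1$ diverges into cells $3$ and $5$, and on-ramp $2$ into cells $4$ and $6$. Cells $3$ and $4$ merge into cell $7$. The off-ramps are $5$, $6$, and $7$. The supply of cell $4$ is the constant $1$, and the cost is the total travel time.

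For commodity $j=1,\dots,r$, put $v=v_j=2-j/r$ and $\kappa=\kappa_j=1+\delta_j$. Its demands are
\begin{gather*}
d_1(\xi)=d_2(\xi)=\xi,\qquad d_3(\xi)=d_4(\xi)=v\xi,\\
d_5(\xi)=d_6(\xi)=\frac{\xi}{2+1/v},\qquad d_7(\xi)=\min\{\xi,\kappa\}.
\end{gather*}
Its inflows are $\lambda_1=1$ and $\lambda_2=2$. Initially, $x_1=x_5=x_6=1$, $x_2=2$, and $x_3=x_4=\kappa/(2v)$. The initial value of $x_7$ is $3$ for $j=1$ and $\kappa$ for $j\ge2$.

\begin{theorem}\label{th:seven}
For every $r\ge1$ there are $\delta$ and $T$ such that this instance, with seven cells and $r$ commodities, is $r$-chattering.
\end{theorem}
\begin{proof}
Fix an optimal solution and its multipliers. We omit the commodity index where possible. Write $u=f_{13}$, $f=f_{24}$, $\nu=\nu_4$, $\beta=\beta_7$, and $m=x_3+x_4+x_7$. Thus $\beta\in[0,1]$, with $\beta=1$ if $x_7<\kappa$ and $\beta=0$ if $x_7>\kappa$.

Let $\mu=2+1/v\le3$. Lemma~\ref{lem:pmp} gives
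\begin{gather}
p_5=p_6=\mu\big(1-e^{-(T-t)/\mu}\big),\qquad \dot p_7=\beta p_7-1,\notag\\
p_3=p_4=p_7+\int_t^Te^{-v(t'-t)}\beta p_7\,dt',\label{eq:p3}
\end{gather}
with $p_7>0$ for $t<T$. In particular, $z_7=d_7$. Also, $u=f=0$ whenever $p_7>p_5$, and so whenever $p_7>3$.

\emph{Step 1: no traffic is held on $[0,T/5)$.} Suppose that the integral in \eqref{eq:p3} vanishes at some $t\le T/5$. Then on $[t,T)$ we have $\beta=0$, $x_7\ge\kappa$, and $p_7(t')=T-t'>p_5(t')$. So $m$ decreases at rate at least $1$ until time $T$. For large $T$ this contradicts $m(t)\le8+3t$. Hence $\eta_3=\eta_4>0$ on $[0,T/5]$.

The function $\pi_1=\min\{p_3,p_5\}$ therefore satisfies $1+\dot\pi_1\ge0$, with strict inequality on $[0,T/5]$. Solving $-\dot p_1=1-(p_1-\pi_1)_+$ gives
\[
\eta_1(t)=\int_t^Te^{-(t'-t)}(1+\dot\pi_1)\,dt'>0,\qquad t<T/5 .
\]

We always have $x_2\ge2$. If $\eta_2>0$, then $z_2\ge2>f$, so cell $6$ receives flow and $\pi_2=p_6$. If $\eta_2=0$, then $p_2\le\pi_2\le p_6$. In both cases $\eta_2=(p_2-p_6)_+$, and the same computation gives $\eta_2>0$ for $t<T$.

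Thus, on $[0,T/5)$, every outflow equals its demand. In particular, $x_1=1$, $x_2=2$, $u+f\le2$, and $x_3+x_4\le2$.

\emph{Step 2: bounds independent of $H$ and $T$.} Consider a maximal interval on which $x_7>\kappa$, with endpoints $a<b$ and $a<T/5$. Then $m(a)\le5$. On this interval $p_7(t)\ge b-t$, so $u=f=0$ before time $b-3$. It follows that $m\le11$ on $[0,T/5)$.

Next suppose that $p_7(t_0)>30$ for some $t_0<T/5-24$. As $\dot p_7\ge-1$, we have $p_7>3$ and $u=f=0$ on $[t_0,t_0+24]$. After time $t_0+2$ we have $x_3+x_4<\frac12$, so $\dot m\le-\frac12$ while $m\ge1$. Hence $m<1$ at time $t_0+24$.

From then on, as long as $p_7>3$, we have $u=f=0$, $m<1$, $\beta=1$, and $\dot p_7>0$. This contradicts $p_7(T)=0$. So $p_7\le30$ on $[0,T/5-24)$. Since $p_7\le T$ throughout, \eqref{eq:p3} gives $p_3\le61$ on $[0,H]$ for large $T$.

\emph{Step 3: the levels.} On $[0,H]$, let $\bar p=2p_5/\mu$ and
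\begin{gather*}
y=(x_7-\kappa)/v,\qquad \xi=x_3+x_4-\kappa/v,\\
\psi=p_3-p_5,\qquad\zeta=p_7-\bar p,\qquad\sigma=1+\dot{\bar p}-\beta\bar p .
\end{gather*}
Note that $\beta y=\min\{y,0\}$. The state and costate equations become
\begin{align*}
\dot y&=\xi-\beta y,&\dot\xi&=u+f-\kappa-v\xi,\\
\dot\psi&=v(\psi-\zeta),&\dot\zeta&=\beta\zeta-\sigma .
\end{align*}
As $T\to\infty$, we have $\sigma=1-2\beta+o(1)$ uniformly on $[0,H]$. For large $T$, therefore, $|\sigma|\le1+\frac1{8r}$, and $\sigma\sgn y\ge1-\frac1{8r}$ where $y\ne0$.

Define
\[
W=\psi\xi+v\zeta y=\psi\dot y-\dot\psi y+(\beta+v)\psi y .
\]
Differentiation gives
\begin{gather}
\dot W=\psi(u+f-\kappa)-v\sigma y,\label{eq:W7}\\
\ddot y=u+f-\kappa+O(\rho),\qquad\ddot\psi=v\sigma+O(\rho),\label{eq:dd}
\end{gather}
with absolute constants in $O(\rho)$. Level $j$ is the triple $(y,\psi,W)$ of commodity $j$. From now on, subscripts denote commodities.

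\emph{Step 4: the cascade conditions.} Condition (C1) follows from Steps 2 and 3. Condition (C5) holds because $y_1(0)\ge\frac12$, while $y_j(0)=\xi_j(0)=0$ for $j\ge2$.

Where $\psi_j>0$ we have $u_j=f_j=0$, and where $\psi_j<0$ we have $u_j=1$. So \eqref{eq:W7} gives $\dot W_j\le\delta_j|\psi_j|$, which is (C2).

Every commodity sends flow to cell $6$. Hence $\psi_i+\nu\ge0$, with equality if $f_i>0$. If $\nu>0$, then $\sum_if_i=1$. On a $j$-free interval, $f_i=0$ for $i<j$, so $\sum_{i\ge j}\psi_if_i=-\nu$. Using $(\psi_i)_-\le\nu$ and $\sum_i\delta_i\le\frac18$, we obtain
\begin{align*}
\sum_{i\ge j}\dot W_i&\le-\nu+\sum_{i\ge j}\Big(\delta_i(\psi_i)_--(\psi_i)_+-\tfrac12|y_i|\Big)\\
&\le-\frac1{2r}\sum_{i\ge j}\big(|y_i|+|\psi_i|\big).
\end{align*}
Lemma~\ref{lem:finite}, with $g=(y_i,\psi_i)_{i\ge j}$ and $V=\sum_{i\ge j}W_i$, now gives (C3).

Where $y_j\ne0$, we have
\[
(v_j\sigma_j-v_{j+1}\sigma_{j+1})\sgn y_j\ge\frac1r-\frac4{8r}=\frac1{2r}.
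\]
With \eqref{eq:dd}, this gives the first part of (C4). If $\psi_j<\psi_{j+1}$, then $\psi_{j+1}+\nu>0$, so $f_{j+1}=0$. Then $u_{j+1}+f_{j+1}-\kappa_{j+1}\le-\delta_{j+1}$, and \eqref{eq:dd} gives the second part.

Again $M$ depends only on $r$. By Step 1, the demand multiplier of on-ramp $1$ is continuous and positive on $[0,H]$. Proposition~\ref{prop:transfer}, applied to commodity $r$ at this on-ramp, completes the proof.
\end{proof}

\section{Conclusions}
Attaining the value of the convex relaxation of \cite{SCN} can require controls that chatter with any prescribed finite order. The order can grow linearly with the number of cells, for an open set of smooth data. With piecewise linear demands, it can also grow linearly with the number of commodities on seven cells. The examples are worst-case constructions: the margins $\delta_j$ are extremely small for $j\ge2$, and piecewise constant controls remain nearly optimal. We have not determined whether the growth on a fixed network can be made robust, nor how much travel time chattering saves on calibrated networks.

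\end{document}
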